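# Attainable efficiency of symmetry tests based on sums and differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Božin, Milošević, Nikitin and Obradović test symmetry by comparing the empirical distributions of $|X-Y|$ and $|X+Y|$. We ask how much is gained by measuring this discrepancy in other ways. We allow every nondegenerate sublinear functional that is continuous in the uniform norm, calibrated by sign changes. The null density is even, and is continuous and positive on an interval. For a given null and alternative we find the supremum of the local Bahadur efficiency over these tests. It equals 1 for the uniform, normal and logistic nulls. It is at least $1/2$ for every log-concave null, and we construct a log-concave null for which $1/2$ cannot be improved. For two-sided tests, the supremum is bounded away from zero over all alternatives if and only if the null density is within constant factors of a log-concave one.

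**Keywords:** symmetry tests, characterization, degenerate U-statistics, Bahadur efficiency, log-concavity, weak product

## 1 Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from a continuous distribution, and suppose we wish to test whether it is symmetric about zero. The classical procedures and their efficiencies are described in [14]. Tests built from characterizations of symmetry go back to Baringhaus and Henze [4]; see also [16] and the survey [15].

The following characterization is due to Wesołowski [19] and to Donati-Martin, Song and Yor [7].

*For i.i.d. $X$ and $Y$, the variables $|X-Y|$ and $|X+Y|$ have the same law exactly when $X$ is symmetric.*

Božin, Milošević, Nikitin and Obradović [5] derived from it an integral test $J_n$ and a Kolmogorov test $K_n$, and computed their approximate Bahadur indices. These beat the competing tests for some alternatives and lose for others. One would like to know whether the losses come from the two functionals chosen or from the characterization itself.

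Efficiencies in this area are usually computed test by test, or along a one-parameter family of weights as in [11]. Another line of work fixes a test and finds the alternatives for which it is locally optimal [14, Chapter 6]. Here we fix the null density $f$ and the alternative, and optimize over all sublinear functionals of the discrepancy, as specified in Section 2. The best choice may depend on both $f$ and the alternative.

Let $e^+(f)$ be the infimum over alternatives of this best local efficiency, and let $e(f)\le e^+(f)$ be the same quantity for two-sided tests. Let $\rho(f)\in[1,\infty]$ be the least factor within which $f$ is log-concave. For even densities that are continuous and positive on an interval, we prove that

$$\frac1{2\rho(f)}\le e(f)\le\frac2{\sqrt{\rho(f)}}.$$

For every finite value of $\rho$ we construct a density with $e(f)=e^+(f)=1/(2\rho)$. In particular,

$$\min_{f\text{ log-concave}}e(f)=\min_{f\text{ log-concave}}e^+(f)=\frac12 .$$

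We also treat the five nulls used in [5]. For the uniform, normal and logistic laws, the losses can be made arbitrarily small by changing the functional. For two-sided tests this is false for the Laplace law, and for the Cauchy law it fails badly against a contamination alternative from [5].

The main tool is a formula for the best index as a weak product norm. The duality behind it, between weak products and Hankel forms, is standard in function theory [6, 2]. The problem then becomes one of writing a convolution square as a cheap sum of other convolution squares.

Section 2 introduces the tests and Section 3 contains the bounds. Section 4 deals with the standard nulls. Two proofs are placed in the Appendix.

## 2 Test statistics

For $t>0$ put

$$\xi_t(x,y)=\mathrm I\{|x-y|<t\}-\mathrm I\{|x+y|<t\},\qquad D_n(t)=\binom n2^{-1}\sum_{i<j}\xi_t(X_i,X_j).$$

For finite signed measures or integrable functions $a,b$, let $B(a,b)(t)=\iint\xi_t\,da\,db$. This form depends only on the odd parts of $a$ and $b$, and $\|B(a,b)\|_\infty\le\|a\|_1\|b\|_1$. For odd functions,

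$$B(a,b)(t)=-2\int_{-t}^t(a*b)(x)\,dx. \tag{1}$$

Throughout, the null density $f$ is even, continuous and positive on $I=(-A,A)$, and zero elsewhere, where $0<A\le\infty$. We write $w=1/f$ on $I$ and

$$\|a\|^2=\int_I a^2w\,dx .$$

Let $H$ be the Hilbert space of odd real functions that vanish outside $I$ and have $\|a\|<\infty$. Note that $\|a\|_1\le\|a\|$.

We reject symmetry for large values of $T_n=N(D_n)$. The functional $N$, defined on bounded Borel functions, is called *admissible* if it is subadditive and positively homogeneous, $N(D)\le C\|D\|_\infty$ for some $C$, the statistics $T_n$ are measurable, and

$$\sigma(N):=\sup_{a\in H,\ \|a\|\le1}N(B(a,a))>0 .$$

It is *two-sided* if $N(-D)=N(D)$. The class includes $K_n=\|D_n\|_\infty$, its one-sided versions and its versions with bounded weights. It also includes nondegenerate $L^p$ norms and integrals with respect to finite measures.

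As in the power study of [5], we calibrate by sign changes. The $p$-value $p_n$ is the proportion of $\varepsilon\in\{\pm1\}^n$ for which $T_n(\varepsilon_1X_1,\dots,\varepsilon_nX_n)\ge T_n(X_1,\dots,X_n)$. It is valid under every symmetric law.

An *alternative with direction* $h\in H\setminus\{0\}$ is a family of densities $g_\theta$ such that, in $L^1$ as $\theta\to0$, we have $g_\theta\to f$ and the odd part of $g_\theta$ is $\theta h+o(\theta)$. Every direction occurs, as $g_\theta=f(1+\tanh(\theta h/f))$ shows.

**Theorem 2.1.** *Let $N$ be admissible, and put*

$$c(N,h)=\frac{\max\{N(B(h,h)),0\}}{\sigma(N)} .$$

*There is a nonrandom $\eta(\theta)\to0$ such that, almost surely under $g_\theta$, the lower and upper limits of $-\frac2n\log p_n$ are both within $\eta(\theta)\theta^2$ of $c(N,h)\theta^2$.*

The proof is in the Appendix. For a single weakly degenerate U-statistic and a simple null, such large deviation results are due to Nikitin and Ponikarov [17].

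For $K_n$, the number $\sigma(N)$ is the supremum of eigenvalues $\varkappa_0(F)$ studied in [5], so the approximate index found there is also the exact one. The statistic $J_n$ has a random weight, but its index in [5] equals $c(N,h)$ for $N(D)=|\int D\,dF^*|$, where $F^*$ is the null law of $|X_1|$. Our bounds therefore apply to both indices.

## 3 Bahadur efficiency

For regular alternatives, the Bahadur–Raghavachari bound on the slope of a symmetry test is $\|h\|^2\theta^2+o(\theta^2)$; see [3, 14]. The local efficiency is accordingly $c(N,h)/\|h\|^2$. Let $E^+(h)$ be its supremum over admissible $N$, and $E(h)$ its supremum over two-sided admissible $N$. Set

$$e(f)=\inf_{h\ne0}E(h),\qquad e^+(f)=\inf_{h\ne0}E^+(h).$$

### 3.1 The best index

Consider representations $p=\sum_i\pm\,a_i*a_i$, convergent in $L^1$, with $a_i\in H$. Let $\pi(p)$ be the infimum of $\sum\|a_i\|^2$ over them, and let $\pi^+(p)$ be the infimum when only plus signs are allowed. Both are subadditive. Rescaling $a$ and $b$ to equal norms and polarizing gives

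$$\pi(a*b)\le\|a\|\,\|b\|. \tag{2}$$

**Theorem 3.1.** *For every nonzero $h\in H$,*

$$E(h)=\frac{\pi(h*h)}{\|h\|^2},\qquad E^+(h)=\frac{\pi^+(h*h)}{\|h\|^2}.$$

*These suprema are approached by finite sums $|\sum c_jD_n(t_j)|$ and $\sum c_jD_n(t_j)$, respectively.*

**Proof.** If $h*h=\sum\pm a_i*a_i$ with $\sum\|a_i\|^2<\infty$, then (1) gives $B(h,h)=\sum\pm B(a_i,a_i)$ uniformly. Hence $N(B(h,h))\le\sigma(N)\sum\|a_i\|^2$, provided that $N$ is two-sided or all signs are positive. This proves both upper bounds.

Define self-adjoint operators on $H$ by $\langle\mathcal Q_ta,b\rangle=B(a,b)(t)$. They are Hilbert–Schmidt, since $\xi_t$ is bounded. Let $\mathcal M$ be their linear span. For $\mathcal A=\sum c_j\mathcal Q_{t_j}$, the functional $N(D)=|\sum c_jD(t_j)|$ has $\sigma(N)=\|\mathcal A\|$.

Let $\gamma$ be the supremum of the indices of these tests. Then the linear functional $\mathcal A\mapsto\langle\mathcal Ah,h\rangle$ on $\mathcal M$ is dominated by $\gamma\|\mathcal A\|$. By the Hahn–Banach theorem it extends, with the same bound, to all compact self-adjoint operators. The extension has the form $\sum\lambda_i\langle\mathcal Ae_i,e_i\rangle$, with $e_i$ orthonormal and $\sum|\lambda_i|\le\gamma$.

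Taking $\mathcal A=\mathcal Q_t$ in (1), we see that the even functions $h*h$ and $\sum\lambda_ie_i*e_i$ have equal integrals over every interval $(-t,t)$. They therefore coincide, and $\pi(h*h)\le\gamma$.

For one-sided sums, replace $\|\mathcal A\|$ by the sublinear functional $\sup_{\|a\|\le1}\langle\mathcal Aa,a\rangle$. The extension is then nonpositive on nonpositive operators, so all $\lambda_i\ge0$. $\square$

### 3.2 A lower bound

**Lemma 3.2.** *Let $\nu$ be a positive measure with $L(x):=\int e^{2xy}\,d\nu(y)\le w(x)$ on $I$. Then $\pi(h*h)\ge\int h^2L$ for all $h\in H$.*

**Proof.** Write $a^y(x)=a(x)e^{xy}$, so that $\int\|a^y\|_2^2\,d\nu(y)=\int a^2L\le\|a\|^2$. Suppose that $h*h=\sum\pm a_i*a_i$ with $\sum\|a_i\|^2<\infty$.

For $\nu$-almost every $y$ we have $h^y\in L^2$ and $\sum\|a_i^y\|_2^2<\infty$. Multiplying the representation by $e^{xy}$ gives $h^y*h^y=\sum\pm a_i^y*a_i^y$. Both sides are inverse Fourier transforms of integrable functions, so

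$$(\widehat{h^y})^2=\sum\pm(\widehat{a_i^y})^2\quad\text{a.e.}$$

Taking moduli and using Plancherel's theorem, we get $\|h^y\|_2^2\le\sum\|a_i^y\|_2^2$. Now integrate with respect to $\nu$. $\square$

Log-convex weights are known to be comparable to positive sums of exponentials in closely related settings; see Erdős and Kővári [8] and Abakumov and Doubtsov [1]. We need the following explicit version, which is proved in the Appendix.

**Lemma 3.3.** *Let $V$ be convex on $I$, let $J\subset I$ be a compact interval, and let $\varepsilon>0$. There is a finite sum of exponentials $L$, with positive coefficients, such that $L\le e^V$ on $I$ and $L\ge\frac{1-\varepsilon}2e^V$ on $J$.*

Define $\rho(f)$ as the infimum of the numbers $\rho$ such that $e^V\le w\le\rho e^V$ on $I$ for some convex $V$. If there are none, put $\rho(f)=\infty$. Thus $\rho(f)=1$ for log-concave $f$.

**Theorem 3.4.** *We have $e(f)\ge1/(2\rho(f))$. If $w$ is the Laplace transform of a positive measure on $I$, then $e(f)=1$.*

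**Proof.** If $e^V\le w\le\rho e^V$, the two lemmas give

$$\pi(h*h)\ge\frac{1-\varepsilon}{2\rho}\int_Jh^2w .$$

Let $\varepsilon\to0$ and $J\uparrow I$, and apply Theorem 3.1. For the second claim take $L=w$ in Lemma 3.2. $\square$

### 3.3 An upper bound for two-sided tests

Our examples are built from narrow, rapidly oscillating bumps. Fix a nonzero even $\phi\in C_c^\infty(\mathbb R)$. For $r\to\infty$ put

$$\chi(x)=c_r\,\phi(rx)\cos(r^2x),\qquad \partial=r^{-2}\frac d{dx},\qquad \psi=\partial\chi,$$

where $c_r$ is chosen so that $\|\chi\|_2=1$. Then $\chi$ is even and $\psi$ is odd.

For a finitely supported signed measure $\lambda$ on $I$, let $|\lambda|^2=\sum_x\lambda(\{x\})^2w(x)$. For every real polynomial $P$,

$$\|(P(\partial)\chi)*\lambda\|\longrightarrow|P(i)|\,|\lambda|\qquad(r\to\infty). \tag{3}$$

Indeed, $P(\partial)\chi$ differs from $c_r\phi(rx)\operatorname{Re}(P(i)e^{ir^2x})$ by $O(1/r)$ in $L^2$, so its $L^2$ norm tends to $|P(i)|$. Its translates to the atoms of $\lambda$ have disjoint shrinking supports, and $w$ is continuous.

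In the rest of this section, products and squares of measures and bumps denote convolutions. Put $C_x=\delta_x+\delta_{-x}$ and $S_x=\delta_x-\delta_{-x}$. Then

$$C_xC_y=C_{x+y}+C_{x-y},\qquad S_xS_y=C_{x+y}-C_{x-y}.$$

**Theorem 3.5.** *We have $e(f)\le2/\sqrt{\rho(f)}$. Consequently, $e(f)>0$ if and only if $\rho(f)<\infty$.*

**Proof.** Take nonzero $x,y\in I$. Since $\psi^2=\chi\,(\partial^2\chi)$,

$$2\psi^2C_{x+y}=(\psi C_x)(\psi C_y)+(\chi S_x)\big((\partial^2\chi)S_y\big).$$

All four factors on the right are odd. By (2) and (3),

$$\limsup_{r\to\infty}\pi(\psi^2C_{x+y})\le2\sqrt{w(x)w(y)}.$$

The pairs $(x,-x)$ and $(y,-y)$ show that the same bound holds for $\psi^2C_0$.

Suppose that $z=(x+y)/2\ne0$, and let $h=\psi C_z$. Then $h*h=\psi^2(C_{x+y}+C_0)$ and $\|h\|^2\to2w(z)$. Theorem 3.1 yields

$$e(f)\,w\Big(\frac{x+y}2\Big)\le2\sqrt{w(x)w(y)}.$$

By continuity this holds for all $x,y\in I$.

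Assume that $e(f)>0$. We have shown that $\log w$ is midpoint convex up to the additive error $\tau=\log(2/e(f))$. We finish with the standard argument for approximately convex functions (cf. [13]).

On a closed subinterval of $I$, let $M$ be the largest excess of $\log w$ over its chord. A point where $M$ is attained is the midpoint of the nearer endpoint and another point of the subinterval. Hence $M\le M/2+\tau$, that is, $M\le2\tau$. The convex envelope $V$ of $\log w$ is the pointwise infimum of the chords, so $V\le\log w\le V+2\tau$. Thus $\rho(f)\le4/e(f)^2$. The last claim follows from this and Theorem 3.4. $\square$

### 3.4 Sharpness of the lower bound

To cover one-sided tests, we need representations without minus signs. The next lemma removes them at no asymptotic cost.

Under convolution, the finitely supported even measures on $\frac14\mathbb Z$ are the real polynomials in $X=\frac12C_{1/4}$. Indeed, $C_{j/4}=2\mathsf T_j(X)$, where $\mathsf T_j$ is the Chebyshev polynomial.

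**Lemma 3.6.** *Let $I=\mathbb R$. Let $\mu,\alpha_1,\dots,\alpha_l$ be even, and $\omega_1,\dots,\omega_{l'}$ odd, finitely supported measures on $\frac14\mathbb Z$, with*

$$\mu^2=\sum\alpha_i^2-\sum\omega_j^2 .$$

*If $\mu$, as a polynomial in $X$, is strictly positive on $\mathbb R$, then*

$$e^+(f)\le\frac{\sum|\alpha_i|^2+\sum|\omega_j|^2}{|\mu|^2}.$$

**Proof.** The measure $\sum\omega_j^2$ is even, so it is a polynomial in $X$. Take $s=M(1+X^2)^d$ with $M$ and $d$ large. Then the polynomial $2\mu s-\sum\omega_j^2$ is nonnegative on $\mathbb R$, and so it equals $p^2+q^2$ for some real polynomials $p,q$ in $X$.

Put $U=1-\partial^2$ and $W=1+\partial^2$. Since $U^2+4\partial^2=W^2$, we have $-U^4\omega_j^2=(2\partial U\omega_j)^2-U^2W^2\omega_j^2$. Therefore

$$(U^2\mu+W^2s)^2=\sum(U^2\alpha_i)^2+\sum(2\partial U\omega_j)^2+(UWp)^2+(UWq)^2+(W^2s)^2 .$$

Each bracket is an even distribution with compact support. Convolving the identity with $\psi^2$ thus writes $h*h$, for $h=\psi(U^2\mu+W^2s)$, as a sum of convolution squares of elements of $H$.

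At $\partial=i$ we have $U=2$ and $W=0$. By (3), $\|h\|\to4|\mu|$. The norms of the terms on the right tend to $4|\alpha_i|$, to $4|\omega_j|$, and, for the last three, to zero. Now apply Theorem 3.1. $\square$

Let $V$ be the even convex function that equals $|j|^3$ at each integer $j$ and is linear between integers. Explicitly,

$$V(x)=|x|+\sum_{j\ge1}6j\,(|x|-j)_+ .$$

For $\rho\ge1$ define the density

$$f_\rho(x)=Z^{-1}e^{-V(x)}\rho^{-\sin^2\pi x},\qquad x\in\mathbb R,$$

where $Z$ is the normalizing constant. The density $f_1$ is log-concave.

**Theorem 3.7.** *For every $\rho\in[1,\infty)$ we have $\rho(f_\rho)=\rho$ and*

$$e(f_\rho)=e^+(f_\rho)=\frac1{2\rho}.$$

The idea is that a bump in the middle of a linear piece of $V$ can be traded for bumps at its two ends, while each end serves two pieces.

**Proof.** Put $u=Ze^V$. Then $u\le w\le\rho u$, so $\rho(f_\rho)\le\rho$. By Theorem 3.4 it suffices to show that $e^+(f_\rho)\le1/(2\rho)$.

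Fix $m\ge1$ and $\varepsilon>0$, and let the integer $k$ tend to infinity. With $d_x=\delta_x/\sqrt{u(x)}$, define

$$a=\sum_{i=0}^{m-1}d_{k+2i},\qquad b=\sum_{i=0}^{m-1}d_{k+2i+1},\qquad \nu=\sum_{j=k}^{k+2m-2}d_{j+1/2}.$$

Write $\check\lambda$ for the reflection of $\lambda$, and put $\lambda^e=\lambda+\check\lambda$ and $\lambda^o=\lambda-\check\lambda$. We apply Lemma 3.6 to $\mu=\nu^e+\varepsilon\delta_0$.

Since $w=\rho u$ at half-integers,

$$|\mu|^2=2\rho(2m-1)+\varepsilon^2w(0).$$

As a polynomial, $\mu$ is $\varepsilon$ plus a positive combination of Chebyshev polynomials of even degree, with coefficients tending to zero. It is therefore positive on $\mathbb R$ for large $k$.

Let $\alpha=\frac12(a+b)^e$ and $\omega=\frac12(a-b)^o$. Since $w=u$ at integers, $|\alpha|^2+|\omega|^2=2m$. Expanding the squares gives $\alpha^2-\omega^2=(ab)^e+a\check a+b\check b$. Hence

$$\mu^2=\alpha^2-\omega^2+\varepsilon^2\delta_0+\kappa,$$

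where

$$\kappa=(\nu^2-ab)^e+2\varepsilon\nu^e+(2\nu\check\nu-a\check a-b\check b).$$

We claim that $\kappa$ is a sum of boundedly many terms $cC_s$, with $s\in\frac12\mathbb Z$ and $s\ge0$, each of which satisfies

$$|c|\,w(s/2)\to0. \tag{4}$$

We check the three parts of $\kappa$ in turn.

1. Since $V$ is linear on $[j,j+1]$, we have $d_{j+1/2}^2=d_jd_{j+1}$. So the diagonal terms of $\nu^2$ cancel the terms of $ab$ with adjacent indices. Every remaining term has the form $\pm d_xd_y$, with $k\le x<j<y$ for some integer $j$. The corner of $V$ at $j$ gives

$$\frac{V(x)+V(y)}2-V\Big(\frac{x+y}2\Big)\ge3j\min(j-x,\,y-j)\ge\frac{3k}2 .$$

   Thus $|c|\,w(s/2)\le\rho e^{-3k/2}$.

2. For the terms of $2\varepsilon\nu^e$ we have $s\ge k$ and $|c|\,w(s/2)\le2\varepsilon\rho\,u(s/2)/\sqrt{u(s)}$. This tends to zero because $V(s)\sim s^3$.

3. The last part is even, is supported in $[-2m,2m]$, and has coefficients $O(1/u(k))$.

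This proves (4). In particular $\sum|c|\to0$, since $w$ is bounded below.

Now use the identities

$$cC_s+|c|C_0=\begin{cases}|c|\,C_{s/2}^2,&c\ge0,\\-|c|\,S_{s/2}^2,&c<0.\end{cases}$$

They express $\varepsilon^2\delta_0+\kappa$ in the form required by Lemma 3.6, apart from the leftover $(\varepsilon^2-2\sum|c|)\delta_0$. For large $k$ this leftover is itself the square of an even measure. By (4), the squared norms of all these measures add up to at most $\varepsilon^2w(0)+o(1)$. Hence

$$e^+(f_\rho)\le\frac{2m+\varepsilon^2w(0)}{2\rho(2m-1)+\varepsilon^2w(0)}.$$

Let $m\to\infty$. $\square$

The directions used in Theorems 3.5 and 3.7 are smooth and have compact support in $I$. These bounds are therefore approached by alternatives of the simple form $f+\theta h$.

## 4 Standard null distributions

**Example 4.1 (uniform, normal and logistic laws).** Here $w$ is, respectively, a constant, $\int e^{xy}e^{-y^2/2}\,dy$, and $2+e^x+e^{-x}$. Each is a Laplace transform, so $E(h)=1$ for every $h$.

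For instance, a standard normal sample contaminated by its unit shift has $\|h\|^2=\sinh1$. The indices $0.508$ and $0.571$ reported in [5] then correspond to efficiencies of about $0.43$ for $J_n$ and $0.49$ for $K_n$. Finite sums $|\sum c_jD_n(t_j)|$ come arbitrarily close to 1.

**Example 4.2 (Laplace law).** Here $w=2e^{|x|}$. For $h=\psi*C_z$ with $z>0$, we have $h*h=\psi*\big(\psi*(C_{2z}+C_0)\big)$. By (2) and (3),

$$e(f)\le\frac{\sqrt{2(4e^{2z}+8)}}{4e^z}.$$

Letting $z\to\infty$ and using Theorem 3.4, we obtain $1/2\le e(f)\le1/\sqrt2$.

If $\rho(f)<\infty$, then $f$ is comparable to an integrable log-concave function and so has exponentially decaying tails. Thus $e(f)=0$ for all Student laws and all symmetric non-normal stable laws. For the Cauchy law this failure is visible on a familiar alternative.

**Theorem 4.3.** *Let $f(x)=1/(\pi(1+x^2))$, and let $h_\beta$ be the direction of the alternative $(1-\theta)f(x)+\theta f(x-\beta)$. Then*

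$$E(h_\beta)\sim\sqrt2\,\frac{\log\beta}\beta\qquad(\beta\to\infty).$$

*On the other hand, $E^+(h)=1$ for every $h$. So Theorem 3.5 does not extend to one-sided tests.*

**Proof.** The sine transform $\tilde a(u)=\int a(x)\sin ux\,dx$ maps $H$ isometrically onto the Sobolev space $H^1_0(0,\infty)$:

$$\|a\|^2=\int_0^\infty(\tilde a^2+\tilde a'^2)=\int_0^\infty(\tilde a+\tilde a')^2 .$$

The relation $h*h=\sum\pm a_i*a_i$ becomes $\tilde h^2=\sum\pm\tilde a_i^2$. If all signs are positive, then $|\tilde h|$ is the $\ell^2$ norm of the vector $(\tilde a_i)$. It follows that $\tilde h'^2\le\sum\tilde a_i'^2$ a.e., so $\|h\|^2\le\sum\|a_i\|^2$. This proves that $E^+(h)=1$.

Next, $\tilde h_\beta(u)=e^{-u}\sin\beta u$, and

$$\|h_\beta\|^2=\beta^2\int_0^\infty e^{-2u}\cos^2\beta u\,du\sim\frac{\beta^2}4 .$$

It remains to show that $\pi(h_\beta*h_\beta)\sim\beta\log\beta/(2\sqrt2)$.

*Upper bound.* Put $A_1(v)=v/\sqrt{1+v}$ and $A_2(v)=\sin^2v/A_1(v)$. Define $a_1,a_2\in H$ by $\tilde a_j(u)=e^{-u}A_j(\beta u)$. Then $h_\beta*h_\beta=a_1*a_2$ and

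$$\|a_j\|^2=\beta\int_0^\infty e^{-2v/\beta}A_j'(v)^2\,dv .$$

Both derivatives are bounded. At infinity, $A_1'^2=1/(4v)+O(v^{-2})$ and $A_2'^2=\sin^2(2v)/v+O(v^{-2})$. Hence $\|a_1\|^2\sim\frac14\beta\log\beta$ and $\|a_2\|^2\sim\frac12\beta\log\beta$, and (2) gives the bound.

*Lower bound.* We use the Riccati substitution familiar from the theory of Schrödinger forms [10]. Let $v_0$ be a positive multiple of $\pi$. Put $g(v)=\sin(2v)/(\sqrt2\,v)$ for $v\ge v_0$, and $g(v)=0$ otherwise. Let $R=\pm g-1/(2v)$.

For $y\in C_c^\infty(0,\infty)$, expanding $\int(y'+Ry)^2\ge0$ gives

$$\int y'^2\ge\int(R'-R^2)y^2\ge\int_{v_0}^\infty\Big(\pm\frac{\sqrt2\cos2v}v+\frac{\cos4v}{4v^2}\Big)y^2\,dv .$$

By the second mean value theorem,

$$\Big|\int_{\max(v,v_0)}^\infty\frac{\cos4s}{4s^2}\,ds\Big|\le\frac1{8v_0v}.$$

Integration by parts and Hardy's inequality $\int y^2/v^2\le4\int y'^2$ therefore bound the contribution of the $\cos4v$ term by $\frac1{2v_0}\int y'^2$.

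By density we may take $y(v)=\tilde a(v/\beta)$ for any $a\in H$, which yields

$$\Big|\int_{v_0}^\infty\frac{\sqrt2\cos2v}v\,\tilde a(v/\beta)^2\,dv\Big|\le\Big(1+\frac1{2v_0}\Big)\frac{\|a\|^2}\beta .$$

We sum this over a representation of $h_\beta*h_\beta$. Since $\cos2v\,\sin^2v$ has mean $-1/4$, we obtain

$$\Big(1+\frac1{2v_0}\Big)\frac{\pi(h_\beta*h_\beta)}\beta\ge\Big|\int_{v_0}^\infty\frac{\sqrt2\cos2v\,\sin^2v}v\,e^{-2v/\beta}\,dv\Big|=\frac{\log\beta}{2\sqrt2}+O(1).$$

Let $\beta\to\infty$ and then $v_0\to\infty$. $\square$

Table 1 collects the results.

**Table 1.** Best local efficiency, in the worst case over alternatives.

| Null | Two-sided tests, $e(f)$ | All admissible tests, $e^+(f)$ |
|---|---|---|
| Uniform, normal, logistic | $1$ | $1$ |
| Laplace | between $1/2$ and $1/\sqrt2$ | at least $1/2$ |
| Log-concave density $f_1$ | $1/2$ | $1/2$ |
| Cauchy | $0$ | $1$ |

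## 5 Conclusion

We have determined how far the tests of [5] can be improved by changing the functional applied to $D_n$. For log-concave nulls, an efficiency arbitrarily close to $1/2$ can be reached against any given alternative, and no larger constant is valid. For two-sided tests, a positive guarantee exists exactly when the null is comparable to a log-concave density.

The upper bounds do not cover nonconvex functionals, or functionals that change with the sample size. We do not know the exact value of $e(f)$ for the Laplace law, or whether $e(f)=1$ forces $1/f$ to be a Laplace transform.

## Appendix

**Proof of Theorem 2.1.** Rescale $N$ so that $C=1$. Then $N$ is 1-Lipschitz in the uniform norm. For a law $Q$ write $D_Q=B(Q,Q)$. If $F_n$ is the empirical law and $d$ is the Kolmogorov distance, then

$$\|D_n-D_{F_n}\|_\infty\le2/n,\qquad \|D_Q-D_{Q'}\|_\infty\le8\,d(Q,Q').$$

So under $g_\theta$, almost surely,

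$$T_n\to b(\theta)=b_0\theta^2+o(\theta^2),\qquad b_0=N(B(h,h)).$$

Let $s$ be the even part of $g_\theta$, and write $\sigma=\sigma(N)$. Let $\sigma_s$ be the supremum of $N(B(e\sqrt s,e\sqrt s))$ over odd $e$ with $\|e\|_2\le1$. Then $|\sigma_s-\sigma|\le2\|\sqrt s-\sqrt f\|_2\to0$ as $\theta\to0$.

Let $p_n(t)$ be the proportion of sign changes for which $T_n\ge t$, and let $\mathcal K$ denote Kullback–Leibler information.

*Lower bound on the slope.* We may assume that $b_0>0$. Take $0<t'<t<b(\theta)$. Random signs turn the sample into a sample from $s$, so $\mathrm E\,p_n(t)=P_s(T_n\ge t)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$,

$$p_n\le p_n(t)\le n^2P_s(T_n\ge t).$$

Sanov's upper bound [9] states that $\limsup n^{-1}\log P_s(F_n\in\Omega)\le-\inf_{Q\in\Omega}\mathcal K(Q|s)$ for $d$-closed sets $\Omega$. Hence

$$\liminf_n\Big(-\frac2n\log p_n\Big)\ge2\inf\{\mathcal K(Q|s):N(D_Q)\ge t'\}. \tag{5}$$

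Let $Q$ have density $s(1+v)$. By Taylor's formula,

$$\mathcal K:=\mathcal K(Q|s)=\int s\big[(1+v)\log(1+v)-v\big]\ge\int\frac{sv^2}{2(1+|v|)} .$$

For $0<\delta<1$, split $v=v_1+v_2$ with $v_1=v\,\mathrm I\{|v|\le\delta\}$. Then $\int sv_1^2\le2(1+\delta)\mathcal K$ and $\|sv_2\|_1\le4\mathcal K/\delta$. We have $D_Q=B(sv,sv)$, and passing to the odd part of $v_1$ does not increase $\int sv_1^2$. Therefore

$$N(D_Q)\le2(1+\delta)\sigma_s\mathcal K+16\delta^{-2}(\mathcal K^{3/2}+\mathcal K^2).$$

Since $t'=O(\theta^2)$, the right side of (5) is at least $t'/((1+\delta)\sigma+o(1))$. Let $t'\uparrow b(\theta)$, then $\theta\to0$, and finally $\delta\to0$.

*Upper bound on the slope.* Fix $0<\delta<1$. Choose a bounded odd $v$ with $\int v^2f=1$ and $N(B(vf,vf))>(1-\delta)\sigma$. Put

$$\tau^2=\frac{(\max\{b_0,0\}+\delta)\,\theta^2}{(1-\delta)\sigma},\qquad q=s(1+\tau v).$$

For small $\theta$, the function $q$ is a density and $N(D_q)>b(\theta)$. Moreover, $2\mathcal K(q|s)=\tau^2(1+o(1))$. Choose $t$ with $b(\theta)<t<N(D_q)$.

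Given the sample, let $Y_i=\pm|X_i|$ independently, with probabilities $\frac12(1\pm\tau v(|X_i|))$. Unconditionally the $Y_i$ are i.i.d. with density $q$. Fix $\gamma>0$ and consider the event

$$T_n(Y_1,\dots,Y_n)\ge t,\qquad \prod_{i\le n}(1+\tau v(Y_i))\le e^{n(\mathcal K(q|s)+\gamma)} .$$

By the strong law and Fubini's theorem, its conditional probability tends to 1 for almost every sample sequence. The product is the likelihood ratio with respect to uniform signs. So, almost surely for large $n$,

$$p_n\ge p_n(t)\ge\tfrac12e^{-n(\mathcal K(q|s)+\gamma)} .$$

The upper slope is thus at most $2\mathcal K(q|s)$. Let $\theta\to0$ and then $\delta\to0$. $\square$

**Proof of Lemma 3.3.** The proof uses an equilibrium measure and the splitting argument behind Ugaheri's maximum principle [18].

Take a grid $x_1<\dots<x_l$ of mesh $\delta$ in $J$, including the endpoints. Let $\ell_j$ be a supporting line of $V$ at $x_j$, and put $k_j=e^{\ell_j-V}$. Each $k_j$ is nondecreasing to the left of $x_j$ and nonincreasing to the right.

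Consider the symmetric game in which playing $i$ against $j$ costs $k_j(x_i)>0$. It has a symmetric equilibrium by Nash's theorem [12]. After rescaling, this gives weights $p_j\ge0$ such that $G=\sum p_jk_j$ satisfies $G(x_i)\ge1$ for all $i$, with equality whenever $p_i>0$.

Fix $x\in I$, and let $x_i$ be the largest grid point with $x_i\le x$ and $p_i>0$. By monotonicity, the terms with $x_j\le x$ contribute at most $G(x_i)=1$ to $G(x)$. If there is no such point, they contribute nothing. The terms with $x_j>x$ are bounded in the same way, so $G\le2$ on $I$.

On $J$, the functions $\log k_j$ have a common Lipschitz constant $c$ that does not depend on the grid. Hence $G\ge e^{-c\delta}$ on $J$. For small $\delta$, the function $L=\frac12Ge^V=\frac12\sum p_je^{\ell_j}$ has the required properties. $\square$
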